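\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\app}{\mathsf{a}}
\newcommand{\muP}{\mu_{\mathsf{P}}}
\newcommand{\Loss}{\mathsf{L}}
\newcommand{\KL}[2]{\mathsf{D}_{\mathsf{KL}}\!\left(#1\,\middle\|\,#2\right)}
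\DeclareMathOperator{\prk}{prk}
\DeclareMathOperator{\crk}{crk}
\DeclareMathOperator{\fr}{fr}

\title{A Classification of Universal Fusion Heads\\ in Multimodal Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive model embeds each of $m$ modalities separately and scores the embeddings with a fusion head. Stuart and Wolf showed that summing pairwise similarities does not give universal approximation of joint distributions for $m\ge3$, while a Hadamard product does. We determine which heads do. The classification covers all families of algebraic heads of bounded degree, including polynomial scores, volumes, distances and singular values, in arbitrary latent dimension. Such a family is universal if and only if the partition rank of the mixed derivative $\partial_1\cdots\partial_mF$ is unbounded over its heads $F$. It is also universal if and only if it approximates the single density $1+\frac12x_1\cdots x_m$. The rank controls expressivity up to polynomial factors: any smooth head whose rank exceeds a constant multiple of $n^{m-1}$ represents every $n\times\cdots\times n$ score table exactly, and this exponent is optimal. Finally, for $m\ge3$ no rotation-invariant family of bounded degree is universal, which rules out the recent volume and area scores. On explicit smooth data with arbitrarily strong dependence, such a family captures almost no information and retrieves at chance level.
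\end{abstract}

\section{Introduction}
A multimodal contrastive model has two parts: an encoder for each modality, and a \emph{fusion head} that turns a tuple of embeddings into a score. For two modalities the head is nearly always the cosine similarity. For three or more there are many competing proposals, and the choice determines which distributions the model can express. This paper gives a criterion that decides from a derivative of the head whether it can express all of them. Subsection~\ref{ssec:lit} reviews related work, Subsection~\ref{ssec:con} lists the results, and Subsection~\ref{ssec:not} fixes notation.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Head & Score $F(z_1,\dots,z_m)$ & Fusion rank & Universal\\
\midrule
Sum of pairs & $\sum_{i<j}\langle z_i,z_j\rangle$ & $0$ & no$^\dagger$\\
Hadamard-CLIP & $\sum_k\omega_k\prod_i z_{ik}$, all $\omega_k\neq0$ & $\ge d-m$ & yes$^\dagger$\\
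Gram volume & $-\sqrt{\det G}$ & bounded & no\\
Triangle area ($m=3$) & $-\mathrm{area}(z_1,z_2,z_3)$ & bounded & no\\
Top singular value & $\sqrt{\lambda_{\max}(G)}$ & bounded & no\\
Learned function of angles & fixed-size ReLU network applied to $G$ & bounded & no\\
Power sum, even $p<m$ & $\|z_1+\dots+z_m\|_p^p$ & $0$ & no\\
Power sum, even $p\ge m$ & $\|z_1+\dots+z_m\|_p^p$ & $\ge d-m$ & yes\\
\bottomrule
\end{tabular}
\caption{\textbf{Summary for $m\ge3$.} The embeddings are unit vectors in $\RR^d$ with Gram matrix $G$, and $d$ may grow. Entries marked $\dagger$ are due to \citet{SW}.}
\label{tab:summary}
\end{table}

\subsection{Background and Literature Review}\label{ssec:lit}

\paragraph{Fusion Heads in Practice.}
The usual extension of CLIP \citep{CLIP} to $m\ge3$ modalities adds up pairwise similarities. Two kinds of alternatives aim at higher-order dependence. The first is multilinear, as in tensor fusion \citep{TFN} and Symile \citep{Symile}. The second is geometric. GRAM \citep{GRAM} uses the volume spanned by the embeddings, TRIANGLE \citep{TRI} uses the area of their triangle, and \citet{PMRL} measure alignment by their top singular value. \citet{CTP} compare several of these scores empirically and observe that the geometric ones are functions of the pairwise angles.

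\paragraph{Existing Theory.}
\citet{BST} formulate contrastive learning as the approximation of a joint law by a tilting of the product of its marginals. In this framework \citet{SW} prove that bimodal CLIP and Hadamard-CLIP are universal and that the sum of pairs is not. They ask for the simplest fusion that restores universality. Other work bounds the approximation error of dual encoders \citep{ZL,LZYZ}. The negative result of Stuart and Wolf relies on the score being a \emph{sum} of pairwise terms. It does not apply to the Gram volume, whose square for $m=3$ contains the three-way product $\langle z_1,z_2\rangle\langle z_2,z_3\rangle\langle z_1,z_3\rangle$.

\paragraph{Ranks of Tensors.}
Our criterion uses the partition rank of \citet{Naslund}. Over algebraically closed fields, tensors and polynomials of high rank are known to specialize to all small ones \citep{KZ,BDDE}. \citet{CY} give related bounds in terms of subrank, which are quadratic for order three over any field. We borrow two techniques from this area. One bounds a rank by differentiating along a vanishing locus \citep{Schmidt,CM}. The other expresses a tensor of low rank through its own slices \citep{BDE,BDLZ}. For $m=2$, the rank of the mixed Hessian is a classical lower bound on communication with real numbers \citep{Abelson,Blanc}.

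\paragraph{Counting Arguments.}
Counting sign patterns to limit low-rank models goes back to \citet{AFR}; see \citet{Malykhin} for tensors. Products of functions that each omit one argument appear in multiparty communication \citep{BNS}. Tame relations composed with functions of two variables are studied in higher-arity VC theory \citep{CH,CT}. Our use of a transcendental test function is in the spirit of \citet{Ostrowski}.

\paragraph{Relationship to Existing Literature.}
For shallow neural networks, results about particular activations were superseded by a characterization of all universal activations \citep{LLPS}. We prove a result of this kind for fusion heads. The tensor results above do not give it directly. A head is real, nonlinear and inhomogeneous, so locally its $m$-way interaction is dominated by lower-order terms, which have to be cancelled. Conversely, a bound on the rank of one derivative has to be turned into a global obstruction that survives arbitrary encoders and temperatures.

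\subsection{Contribution and Paper Organization}\label{ssec:con}
Section~\ref{sec:setting} sets up the problem and defines the fusion rank. The results are as follows; Table~\ref{tab:summary} shows some consequences.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{Classification} (Section~\ref{sec:class}). An architecture of bounded degree is universal exactly when its fusion rank is unbounded. Sufficiency needs no assumption on the degree.
\item \emph{One distribution decides universality} (Section~\ref{sec:class}). If such an architecture approximates the density $1+\frac12x_1\cdots x_m$, then it is universal.
\item \emph{Quantitative bounds} (Section~\ref{sec:class}). A head of fusion rank $R$ realizes all score tables up to a side length of order $R^{1/(m-1)}$. At bounded degree, it misses almost all tables beyond a side length polynomial in $R$.
\item \emph{Failure is complete} (Section~\ref{sec:blind}). Non-universal rational architectures of bounded degree do asymptotically no better than constant encoders on explicit data. For $m\ge3$, the same holds for every rotation-invariant architecture of bounded degree.
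\end{enumerate}
The main text contains proof sketches, and the appendix contains complete proofs.

\subsection{Notation}\label{ssec:not}
Fix $m\ge2$ and write $[n]=\{1,\dots,n\}$. A subscript $-i$ deletes the $i$-th component of a tuple. An \emph{$n$-table} is a function $A:[n]^m\to\RR$. A \emph{grid} is a collection of points $z_{i,j}$ with $i\in[m]$ and $j\in[n]$. For $J=(j_i)_{i\in S}\in[n]^S$ we put $z_J=(z_{i,j_i})_{i\in S}$. Smooth means $C^\infty$. The letter $C$ denotes a constant that depends only on $m$ and on the degree bound $D$ below, and may change between occurrences.

\section{Probabilistic Formulation}\label{sec:setting}

\subsection{Problem Formulation}

\begin{assumption}[Data Distribution]\label{ass:data}
The probability measure $\mu$ is defined on a product $\XX=\prod_{i=1}^m\XX_i$ of compact Euclidean sets. It has a density $r$ with respect to the product $\muP=\bigotimes_i\mu_i$ of its marginals, and $\KL{\mu}{\muP}<\infty$.
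\end{assumption}

A \emph{latent space} $\ZZ$ is either $\RR^d$ or the unit sphere in $\RR^d$, where $d\ge2$. A \emph{head} is a continuous function $F:\ZZ^m\to\RR$. An \emph{architecture} is a nonempty set $\HH$ of heads. Typically it has one head for each latent dimension and each value of the learned fusion weights.

A \emph{model} consists of a head $F\in\HH$, measurable encoders $g_i:\XX_i\to\ZZ$ and a temperature $\tau>0$. It defines
\[
\Phi^\app(x)=\frac1\tau F\bigl(g_1(x_1),\dots,g_m(x_m)\bigr),\qquad
\frac{\mathrm d\mu^\app}{\mathrm d\muP}=\frac{\exp(\Phi^\app)}{\int\exp(\Phi^\app)\,\mathrm d\muP},
\]
where the integral is required to be finite.

\begin{definition}[Universality]
An architecture is \emph{universal} if, for every $\mu$ satisfying Assumption~\ref{ass:data}, the infimum of $\KL{\mu}{\mu^\app}$ over its models with continuous encoders is zero.
\end{definition}

Uniform convergence of continuous encoders implies uniform convergence of $\Phi^\app$. The positive results therefore hold for any uniformly dense class of neural encoders. The negative results allow all measurable encoders, and they concern the conditional loss
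\begin{equation}\label{eq:loss}
\Loss(\mu,\mu^\app)=\EE_{x_{-m}\sim\mu_{-m}}\KL{\mu_{x_m|x_{-m}}}{\mu^\app_{x_m|x_{-m}}}\le\KL{\mu}{\mu^\app}.
\end{equation}
Up to a constant, this is the population contrastive loss for retrieving the last modality from the others. The inequality follows from the chain rule.

\subsection{Degree and Fusion Rank}

\begin{definition}[Degree]
A head is \emph{algebraic of degree at most $D$} if $q(z,F(z))=0$ on $\ZZ^m$ for some real polynomial $q(z,y)$ of total degree at most $D$ that does not vanish identically on $\ZZ^m\times\RR$. It is \emph{rational of degree at most $D$} if such a $q$ has degree one in $y$. An architecture has \emph{bounded degree} if one $D$ serves for all its heads.
\end{definition}

\begin{example}
Polynomial heads are rational, and neither their coefficients nor their number of monomials is restricted. The Gram volume satisfies $y^2=\det G$, the top singular value satisfies $\det(y^2I-G)=0$, and the squared triangle area is a quartic polynomial. A piecewise polynomial head with pieces $P_1,\dots,P_s$ satisfies $\prod_l(y-P_l)=0$. Thus every row of Table~\ref{tab:summary} has bounded degree.
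\end{example}

Let $k\ge2$. The \emph{partition rank} $\prk T$ of a real $k$-linear form is the least number of terms in a decomposition $T=\sum_lA_l\otimes B_l$. Here $A_l$ and $B_l$ are multilinear forms in complementary nonempty sets of the $k$ slots, and these sets may depend on $l$. For $k=2$ this is the matrix rank.

For nonempty $S\subseteq[m]$, let $\partial_SF(z)$ be the multilinear form obtained by differentiating $F$ once in each $z_i$ with $i\in S$. Its slots are the tangent spaces of $\ZZ$ at these $z_i$. No variable is differentiated twice, so the form does not depend on a choice of coordinates on $\ZZ$.

\begin{definition}[Fusion Rank]
The \emph{fusion rank} $\fr(F)$ is the largest $R$ for which there is a nonempty open set on which $F$ is smooth and $\prk\partial_{[m]}F(z)\ge R$ at every point. It is zero if $F$ is nowhere smooth.
\end{definition}

\section{Classification of Universal Heads}\label{sec:class}

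Let $\mu^\circ$ be the measure on $[-1,1]^m$ whose density with respect to the uniform law is
\[
r^\circ(x)=1+\tfrac12\,x_1\cdots x_m .
\]
Any $m-1$ of its coordinates are independent and uniform. For $m=3$ it is the example that \citet{SW} use against the sum of pairs. It turns out to detect every failure of universality at bounded degree.

\begin{theorem}[Classification]\label{thm:main}
For an architecture $\HH$ of bounded degree, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\HH$ is universal.
\item The infimum of $\Loss(\mu^\circ,\mu^\app)$ over all models of $\HH$ is zero.
\item $\sup_{F\in\HH}\fr(F)=\infty$.
\end{enumerate}
The implication from (c) to (a) holds for every architecture, with no assumption on the degree.
\end{theorem}

We deduce this from a statement about a single head. Say that $F$ \emph{realizes} an $n$-table $A$ if there are a grid in $\ZZ$, a constant $c$ and a temperature $\tau>0$ such that $F(z_J)=c+\tau A(J)$ for all $J\in[n]^m$. The constant has no effect on the model measure.

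\begin{theorem}[Fusion Rank Controls Expressivity]\label{thm:tables}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every head with $\fr(F)\ge2^m(n+1)^{m-1}$ realizes every $n$-table.
\item Given $D$, there is a constant $C$ with the following property. For all $R\ge0$ and $n\ge(R+2)^C$, there is a nonzero polynomial $E$ on the space of $n$-tables such that
\[
E\left(\Bigl(\frac{F(z_J)-c(J_{-m})}{\tau}\Bigr)_{J\in[n]^m}\right)=0
\]
for every head $F$ of degree at most $D$ with $\fr(F)\le R$, every grid, every $\tau>0$ and every $c:[n]^{m-1}\to\RR$.
\end{enumerate}
\end{theorem}

Part (ii) rests on a structure theorem. Define the \emph{cylinder rank} $\crk Q$ of a polynomial $Q(z_1,\dots,z_m)$ as the least $L$ for which
\begin{equation}\label{eq:crk}
Q(z)=\sum_{l=1}^L\prod_{i=1}^mQ_{l,i}(z_{-i})
\end{equation}
with polynomials $Q_{l,i}$. Each factor omits one modality.

\begin{proposition}[Structure of Heads of Small Fusion Rank]\label{prop:structure}
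Let $F:(\RR^d)^m\to\RR$ be continuous and satisfy $q(z,F(z))=0$, where $q\ne0$ has degree at most $D$. Then $q$ has a divisor $q^*=\sum_bq_b(z)y^b$ such that $q^*(z,F(z))=0$ and
\[
\crk q_b\le(\fr(F)+2)^C\quad\text{for every }b .
\]
The bound does not depend on $d$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tables} and Proposition~\ref{prop:structure}]
(Sketch; full details in Appendices~\ref{app:large}--\ref{app:main}.)
If the fusion rank is large, there is a point at which all the forms $\partial_SF$ with $|S|\ge2$ have large rank. A dimension count gives a configuration of tangent vectors at which all interactions vanish and can be varied independently. The implicit function theorem then produces any prescribed $m$-way interaction, with the lower-order ones exactly zero.

If a polynomial has small fusion rank, we rebuild it from a few of its own derivatives and argue by induction on the degree. Taylor expansion transfers this to the defining equation of an algebraic head. The tables of that head then depend on $O(n^{m-1})$ parameters, so they satisfy a polynomial equation. The tables of $\log r^\circ$ satisfy none.
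\end{proof}

\begin{remark}[Optimal Exponent]
An algebraic head is semialgebraic, and the tables it realizes are parameterized by at most $mnd+2$ real numbers. Realizing all $n$-tables thus requires $d\ge(n^{m-1}-2)/m$. There are polynomial heads with $\fr(F)\ge d-m$, as the next proof shows, so the exponent in part (i) cannot be lowered. Moreover, every family of heads whose fusion rank is proportional to $d$ realizes all $n$-tables at this optimal order of latent dimension.
\end{remark}

The criterion is easy to apply. For instance, it shows that neither multilinearity nor learned fusion weights are needed.

\begin{corollary}[Coordinatewise Heads]\label{cor:coord}
Let $\psi$ be a polynomial in $m$ real variables. The heads $F_d(z)=\sum_{k=1}^d\psi(z_{1k},\dots,z_{mk})$ on unit spheres form a universal architecture if and only if some monomial of $\psi$ involves all $m$ variables. Here $z_{ik}$ is the $k$-th coordinate of $z_i$.
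\end{corollary}
\begin{proof}
On $(\RR^d)^m$, the form $\partial_{[m]}F_d$ is diagonal with entries $\partial_{[m]}\psi(z_{1k},\dots,z_{mk})$. If there is no such monomial, it is zero. Otherwise all $d$ entries are nonzero on a dense open subset of the product of spheres. The partition rank of a diagonal tensor is its number of nonzero entries \citep{Naslund}. Restricting one slot to a hyperplane lowers the rank by at most one, so $\fr(F_d)\ge d-m$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Role of the Degree Bound]
Necessity of (c) requires some bound on complexity. The head $\max_k\sum_iz_{ik}$ on $(\RR^d)^m$ has fusion rank zero. For $d=n^m$ it nevertheless realizes every $n$-table, by devoting one coordinate to each entry. Its degree grows with $d$.
\end{remark}

\section{Complete Failure and Rotation Invariance}\label{sec:blind}

Theorem~\ref{thm:main} gives a positive error for a non-universal architecture, but that error might be small compared with the dependence in the data. We now show that essentially all of the dependence can be lost.

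Let $x_i=(s_i,t_i)\in[0,1]^2$. For $\beta>0$, let $h_\beta$ be the $1$-periodic function proportional to $\exp(\beta\cos2\pi\theta)$ with $\int_0^1h_\beta=1$. For $N\in\mathbb N$, let $\mu^{\beta,N}$ have the Lebesgue density
\[
r_N(x)=h_\beta(t_1+\dots+t_m+Ns_1\cdots s_m).
\]
Any $m-1$ modalities are independent and uniform. The total correlation is
\[
\KL{\mu^{\beta,N}}{\muP}=I_\beta:=\int_0^1h_\beta\log h_\beta .
\]
It does not depend on $N$, and it tends to infinity with $\beta$.

In \emph{$K$-way retrieval}, a model receives $x_{-m}$ and $K$ candidates: the true $x_m$ and $K-1$ independent draws from $\mu_m$. It selects a candidate of highest score, breaking ties uniformly. For fixed $K$, the accuracy of the true score $\log r_N$ does not depend on $N$ and tends to one as $\beta\to\infty$. Constant encoders have loss $I_\beta$ and accuracy $1/K$.

\begin{definition}[Blindness]
An architecture is \emph{blind} if, for all $\beta>0$ and $K\ge2$, as $N\to\infty$,
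\[
\inf\Loss(\mu^{\beta,N},\mu^\app)\to I_\beta
\qquad\text{and}\qquad
\sup\,(\text{$K$-way retrieval accuracy})\to\frac1K .
\]
The infimum and supremum run over all its models, separately for each $N$.
\end{definition}

By \eqref{eq:loss}, the best joint KL divergence of a blind architecture also tends to $I_\beta$.

\begin{theorem}[All or Nothing]\label{thm:zeroone}
An architecture of rational heads of bounded degree is either universal or blind.
\end{theorem}

Call a head \emph{rotation invariant} if $F(Oz_1,\dots,Oz_m)=F(z_1,\dots,z_m)$ for all orthogonal matrices $O$.

\begin{theorem}[Rotation Invariance Excludes Universality]\label{thm:rotation}
For $m\ge3$, every architecture of bounded degree whose heads are rotation invariant is blind.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:zeroone} and~\ref{thm:rotation}]
(Sketch; full details in Appendix~\ref{app:blind}.)
In both cases, thresholding the scores on a grid of side $n$ gives only $\exp(O(n^{m-1}\log n))$ patterns. On a random grid, the $n^m$ values of $r_N$ become independent as $N\to\infty$. Hence no level set of any model correlates with the data.
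\end{proof}

The case $m=2$ is different. If $\psi$ is smooth and nonconstant on $[-1,1]$, the head $\psi(\langle z_1,z_2\rangle)$ on spheres has fusion rank at least $d-3$, so these heads are universal as $d$ grows. The symmetry of the cosine similarity costs nothing for two modalities. For three or more, a universal architecture of bounded degree must give it up.

\section{Conclusion and Future Work}
Among algebraic fusion heads of bounded degree, universality is decided by the rank of one derivative, or equivalently by one test distribution. Heads whose rank is proportional to the latent dimension realize arbitrary tables at the optimal order of dimension. For three or more modalities, heads of bounded degree built from lengths and angles remain limited however large the encoders and the latent space become.

These statements concern the scores as tilting functions. They do not cover additional components such as cross-attention rerankers, and they do not predict performance on a given data set; geometric scores do well in the experiments of \citet{CTP}. Three questions remain. We have not optimized the exponent $C$ in Theorem~\ref{thm:tables}. Our positive results give no lower bound on the temperature they use. Finally, a classification of piecewise linear heads with unboundedly many pieces will need a different invariant.

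\appendix
\section{Technical Lemmas and Proofs}
The first subsection develops rules for computing with the fusion rank. The next two treat heads of large and of small rank. The fourth completes the classification, and the fifth proves the results of Section~\ref{sec:blind}.

We use quantifier elimination, cylindrical decomposition, and the following standard facts about semialgebraic sets. For the first two, see \citet[Chapters 2 and 9]{BCR}.
\begin{enumerate}[label=(S\arabic*)]
\item A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map has a finite partition into semialgebraic smooth embedded submanifolds on each of which the map is smooth.
\item Semialgebraic maps do not increase dimension. If all fibers of a semialgebraic surjection $X\to Y$ have dimension between $e$ and $e'$, then $e\le\dim X-\dim Y\le e'$. A semialgebraic subset of $\RR^k$ of dimension less than $k$ lies in the zero set of a nonzero polynomial.
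\item A list of $s$ polynomials of degree at most $\Delta\ge1$ in $v\le s$ variables attains at most $(c_0\Delta s/v)^v$ sign vectors in $\{-,0,+\}^s$, where $c_0$ is an absolute constant \citep{Warren,PR}.
\end{enumerate}

\paragraph{Reduction from spheres.}
The map $\sigma(w)=(2w,|w|^2-1)/(1+|w|^2)$ is a diffeomorphism from $\RR^{d-1}$ onto the sphere minus a point. For a head $F$ on spheres, put $\tilde F(w)=F(\sigma(w_1),\dots,\sigma(w_m))$. Then $\fr(\tilde F)=\fr(F)$. If $F$ is algebraic, or rational, of degree at most $D$, multiplying its equation by $\prod_i(1+|w_i|^2)^D$ shows that $\tilde F$ is so with degree at most $(2m+1)D$. Every table of values of $\tilde F$ on a grid is one of $F$, and every table of values of $F$ is a limit of those of $\tilde F$. Except in the proof of Theorem~\ref{thm:rotation}, we may therefore take the latent space to be a Euclidean space $V$.

\subsection{Calculus of the Fusion Rank}\label{app:calculus}

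\begin{lemma}[Smooth Decompositions]\label{lem:smooth}
Let $T$ be a smooth map from an open set $U$ to a space of $k$-linear forms, $k\ge2$, with $\prk T(z)\le R$ on a dense subset of $U$. Then, near every point of a dense open subset of $U$,
\[
T(z)=\sum_{l=1}^RA_l(z)\otimes B_l(z),
\]
where $A_l$ and $B_l$ are smooth and their sets of slots do not depend on $z$.
\end{lemma}
\begin{proof}
The forms of partition rank at most $R$ are the image of the semialgebraic set of all decompositions of length $R$. By (S1), they split into finitely many submanifolds, on each of which a decomposition with fixed sets of slots can be chosen smoothly. The preimages of these submanifolds under $T$ are locally closed, and their union is dense. In any nonempty open subset of $U$, one of them is therefore somewhere dense. A locally closed set that is somewhere dense has an interior point. Near that point, compose $T$ with the smooth choice of decomposition.
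\end{proof}

The definition of $\fr$ also applies to functions that are defined and smooth on a dense open subset of $V^m$. For these, $\fr(F)\le R$ means exactly that $\prk\partial_{[m]}F\le R$ on a dense set.

\begin{lemma}[Rules for the Fusion Rank]\label{lem:calculus}
Let $F,G_1,\dots,G_s$ be smooth on a dense open subset of $V^m$.
\begin{enumerate}[label=(\alph*)]
\item Every directional derivative of $F$ has fusion rank at most $2\fr(F)$.
\item If $F=\Gamma(G_1,\dots,G_s)$ on a dense open set, with $\Gamma$ smooth, then $\fr(F)\le\sum_k\fr(G_k)+2^ms$.
\item For $z^0$ in a dense open set, the homogeneous terms $F_k$ of the Taylor series of $F$ at $z^0$ satisfy $\fr(F_k)\le k\fr(F)$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:smooth} to $\partial_{[m]}F$. Differentiating the decomposition gives (a).

For (c), the form $\partial_{[m]}F_k$ is zero if $k<m$. Otherwise it is the Taylor term of degree $k-m$ of $\sum_lA_l\otimes B_l$. Each summand contributes at most $k-m+1$ products to this term.

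For (b), write $\Gamma_k$ for the partial derivatives of $\Gamma$. Then $\partial_{\{1\}}F=\sum_k\Gamma_k(G)\,\partial_{\{1\}}G_k$, and the Leibniz rule gives
\[
\partial_{[m]}F=\sum_k\Gamma_k(G)\,\partial_{[m]}G_k+\sum_k\ \sum_{1\in S\subsetneq[m]}\partial_SG_k\otimes\partial_{[m]\setminus S}\bigl(\Gamma_k(G)\bigr).
\]
By Lemma~\ref{lem:smooth}, the bounds $\prk\partial_{[m]}G_k\le\fr(G_k)$ hold simultaneously on a dense open set.
\end{proof}

\subsection{Large Fusion Rank: Proof of Theorem~\ref{thm:tables}(i)}\label{app:large}

\begin{proof}
Put $M=(n+1)^{m-1}$ and $R=2^mM$. Let $U\subseteq V^m$ be a nonempty open set on which $F$ is smooth and $\prk\partial_{[m]}F\ge R$.

\emph{(1) A Base Point.} We find $z^0\in U$ at which the forms $T_S=\partial_SF(z^0)$ satisfy
\begin{equation}\label{eq:base}
T_S\ne0\quad\text{if }|S|=1,\qquad \prk T_S\ge2^{|S|-m}R\quad\text{if }|S|\ge2 .
\end{equation}
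Fix $S$, and suppose that its condition fails on a dense subset of $U$. If $|S|=1$, then $\partial_SF$ vanishes on $U$, and so does $\partial_{[m]}F$. If $|S|\ge2$, Lemma~\ref{lem:smooth} gives a local smooth decomposition of $\partial_SF$ with fewer than $2^{|S|-m}R$ terms. Each of the remaining $m-|S|$ derivatives at most doubles the number of terms, so $\prk\partial_{[m]}F<R$ somewhere in $U$. Both cases contradict the choice of $U$. The condition for $S$ thus holds on a nonempty open subset of $U$. Shrinking $U$ once for each $S$ gives \eqref{eq:base}.

\emph{(2) A Nondegenerate Zero.} For a grid $a=(a_{i,j})$ in $V$, define
\[
\Theta_0(a)=\bigl(T_S(a_J)\bigr)_{\emptyset\ne S\subseteq[m],\ J\in[n]^S}.
\]
We claim that $\Theta_0$ has a zero at which its derivative is surjective.

Let $W=(V^n)^{m-1}$ be the space of the vectors $a_{i,j}$ with $i<m$. For $i\in[m]$, consider the list of linear forms on $V$
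\[
\Lambda_i(a)=\bigl(T_S(a_J,\cdot)\bigr)_{\max S=i,\ J\in[n]^{S\setminus\{i\}}}.
\]
It has $(n+1)^{i-1}\le M$ members and depends only on the vectors $a_{k,j}$ with $k<i$. The components of $\Theta_0$ with $\max S=i$ are the values of these forms on $a_{i,1},\dots,a_{i,n}$.

Let $Y\subseteq W$ be the set where all components with $\max S<m$ vanish. Solve these equations in the order $i=1,\dots,m-1$. At stage $i$, the solutions form a linear subspace of $V^n$ of codimension at most $n(n+1)^{i-1}$. These bounds sum to $M-1$, so (S2) gives
\begin{equation}\label{eq:dimY}
\dim Y\ge\dim W-M+1 .
\end{equation}

Next let $Y_i\subseteq W$ be the set where $\Lambda_i(a)$ is linearly dependent. To bound its dimension, fix a unit vector of coefficients $c=(c_{S,J})$ and consider the zero set of
\[
f(a)=\sum_{\max S=i}\ \sum_{J\in[n]^{S\setminus\{i\}}}c_{S,J}\,T_S(a_J,\cdot).
\]
Choose $(S,J)$ with $c_{S,J}\ne0$ and $|S|$ maximal. If $S=\{i\}$, the zero set is empty by \eqref{eq:base}. Otherwise, suppose it is nonempty and has codimension $e$. It contains a smooth submanifold of codimension $e$, given near some point $\bar a$ by the vanishing of local coordinates $\varphi_1,\dots,\varphi_e$. Hadamard's lemma gives $f=\sum_{l\le e}\varphi_lf_l$ near $\bar a$, with smooth maps $f_l$ into $V^*$.

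Put $S'=S\setminus\{i\}$. Differentiate this identity at $\bar a$, once in each vector $a_{k,j_k}$ with $k\in S'$. By maximality, only the term $(S,J)$ survives on the left. Since $\varphi_l(\bar a)=0$, we obtain
\[
c_{S,J}\,T_S=\sum_{l=1}^e\ \sum_{\emptyset\ne B\subseteq S'}\partial_B\varphi_l(\bar a)\otimes\partial_{S'\setminus B}f_l(\bar a).
\]
The second factor always contains slot $i$. Hence $\prk T_S\le2^{|S|-1}e$, and \eqref{eq:base} yields $e\ge2^{1-m}R=2M$. The vector $c$ ranges over a sphere of dimension at most $M-1$. By (S2), the set $Y_i$ is empty or satisfies
\[
\dim Y_i\le\dim W-M-1 .
\]

Comparing with \eqref{eq:dimY}, we find a point of $Y$ that lies in none of $Y_1,\dots,Y_m$. Extend it to a grid $a^*$ by setting $a^*_{m,j}=0$. Then $\Theta_0(a^*)=0$. Group the components of $\Theta_0$ by $i=\max S$, and group the variables by modality. The derivative at $a^*$ is then block triangular. Its $i$-th diagonal block is the direct sum of $n$ copies of the linear map given by the independent forms $\Lambda_i(a^*)$. Each diagonal block is surjective, which proves the claim.

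\emph{(3) Exact Cancellation.} For $a$ near $a^*$ and $\epsilon$ near zero, define
\[
\Theta_\epsilon(a)_{S,J}=\int_{[0,1]^S}\partial_SF\Bigl(z^0+\epsilon\sum_{i\in S}t_i\,a_{i,j_i}\Bigr)(a_J)\,\mathrm dt ,
\]
where $a_{i,j_i}$ is added to the $i$-th component of $z^0$. This is smooth in $(\epsilon,a)$ and agrees with $\Theta_0$ at $\epsilon=0$. The fundamental theorem of calculus, applied in each modality, gives
\begin{equation}\label{eq:expand}
F(z^0+\epsilon a_J)=F(z^0)+\sum_{\emptyset\ne S\subseteq[m]}\epsilon^{|S|}\,\Theta_\epsilon(a)_{S,J|_S},\qquad J\in[n]^m .
\end{equation}
Let $A$ be an $n$-table. By step (2) and the implicit function theorem, for all small $\epsilon,\delta>0$ there is a grid $a$ near $a^*$ with
\[
\Theta_\epsilon(a)_{S,J}=0\quad\text{for }S\ne[m],\qquad\Theta_\epsilon(a)_{[m],J}=\delta A(J).
\]
By \eqref{eq:expand}, the grid $z_{i,j}=z^0_i+\epsilon a_{i,j}$ realizes $A$, with constant $F(z^0)$ and temperature $\epsilon^m\delta$.
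\end{proof}

\subsection{Small Fusion Rank: Proofs of Proposition~\ref{prop:structure} and Theorem~\ref{thm:tables}(ii)}\label{app:small}

We treat multilinear forms, then polynomials, then algebraic heads. The first lemma is a real version of the method of \citet{BDE}.

\begin{lemma}[Reconstruction from Slices]\label{lem:slices}
Let $P$ be a $k$-linear form with $k\ge2$ and $\prk P\le\rho$, and put $\nu=2\rho+1$. There are vectors $u_{l,j}$, $l\in[k]$, $j\in[\nu]$, such that $P$ is a linear combination of products $\bigotimes_{B\in\pi}P_B$. Here $\pi$ is a partition of $[k]$ into at least two blocks, and $P_B$ is obtained from $P$ by inserting one of $u_{l,1},\dots,u_{l,\nu}$ into each slot $l\notin B$.
\end{lemma}
\begin{proof}
Consider the polynomial map $u\mapsto(P(u_J))_{J\in[\nu]^k}$. It factors through the values of the $2\rho$ factors in a decomposition of $P$. There are at most $2\rho\nu^{k-1}<\nu^k$ such values, so its derivative is nowhere surjective. Near a point where the derivative has maximal rank, the constant rank theorem gives an index $J^0$ and a smooth function $\Gamma$ with
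\[
P(u_{J^0})=\Gamma\bigl((P(u_J))_{J\ne J^0}\bigr).
\]
Differentiate once in each of the $k$ vectors of $u_{J^0}$. The left side becomes $P$. By the chain rule, the right side becomes a linear combination of products $\bigotimes_{B\in\pi}\partial_B[P(u_{J^B})]$, where $\pi$ is a partition of $[k]$ and each $J^B\ne J^0$. Such a factor vanishes unless $J^B$ agrees with $J^0$ on $B$, in which case it has the stated form. Since $J^B\ne J^0$, the block $B=[k]$ contributes nothing.
\end{proof}

Call a polynomial on $V^m$ \emph{proper} if it omits at least one modality. Proper polynomials have cylinder rank at most one. Cylinder rank is subadditive, submultiplicative and invariant under translation.

\begin{lemma}[Polynomial Heads]\label{lem:poly}
A polynomial $Q$ on $V^m$ of degree at most $D$ satisfies $\crk Q\le(\fr(Q)+2)^C$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:calculus}(c), it suffices to treat homogeneous polynomials. Let $\gamma_k(R)$ be the supremum of $\crk Q$ over all $V$ and all homogeneous $Q$ of degree at most $k$ with $\fr(Q)\le R$. For $k<m$ every monomial is proper, so $\gamma_k(R)\le m$.

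Let $Q$ be homogeneous of degree $k\ge m$ with $\fr(Q)\le R$. Subtracting at most $m$ proper polynomials does not change $\partial_{[m]}Q$. We may thus assume that every monomial of $Q$ involves all modalities, at a cost of $m$ in cylinder rank.

Let $P$ be the $k$-th derivative of $Q$, a constant symmetric $k$-linear form on $V^m$. Splitting each slot into its $m$ components writes $P$ as a sum of $m^k$ forms, one for each assignment of modalities to slots. If an assignment misses a modality, its form is zero. Otherwise the form is obtained from $\partial_{[m]}Q$ by $k-m$ further derivatives. By Lemma~\ref{lem:smooth} and the Leibniz rule, its partition rank is at most $2^{k-m}R$. Hence $\prk P\le(2m)^kR$.

Apply Lemma~\ref{lem:slices} with $\nu=2(2m)^kR+1$, and evaluate at $(z,\dots,z)$. The form $P$ becomes $k!\,Q(z)$. Each $P_B$ becomes a multiple of an iterated directional derivative of $Q$, which is homogeneous of degree $|B|<k$. By Lemma~\ref{lem:calculus}(a), its fusion rank is at most $2^kR$. There are at most $k^k\nu^{k^2}$ products, each with at most $k$ factors. Therefore
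\[
\gamma_k(R)\le m+k^k\bigl(2(2m)^kR+1\bigr)^{k^2}\,\gamma_{k-1}(2^kR)^k .
\]
By induction, $\gamma_D(R)$ is bounded by a polynomial in $R$ that depends only on $m$ and $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Write $R=\fr(F)$.

\emph{(1) Reduction to One Factor.} Let $q'$ be the product of the distinct irreducible factors of $q$ that involve $y$. The resultant of $q'$ and $\partial_yq'$ with respect to $y$ is a nonzero polynomial in $z$. Let $U$ be the dense open set where this resultant and the factors of $q$ not involving $y$ are nonzero. For $z\in U$, the number $F(z)$ is a simple root of $q'(z,\cdot)$. By continuity and the implicit function theorem, $F$ is analytic on $U$, and near each point of $U$ it is a simple root of one irreducible factor.

Let $q^*$ be the product of the factors that occur in this way. Then $q^*(z,F(z))=0$ on $U$, and hence everywhere. There are at most $D$ factors, so it suffices to bound the cylinder ranks of the coefficients of one of them, say $p$.

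Choose a point near which $F$ is a simple root of $p$, and at which Lemma~\ref{lem:calculus}(c) applies. Translate it to the origin. Let $e=\deg p$, and write
\[
p(z,y)=\sum_{a+b\le e}p_{ab}(z)\,y^b,
\]
with $p_{ab}$ homogeneous of degree $a$. Since $p(0,\cdot)$ has a simple root, some $p_{0b}$ is a nonzero constant.

\emph{(2) Finitely Many Taylor Terms Determine $p$.} Work over the field $\Bbbk=\RR(z)$ of rational functions. With $F_k$ the Taylor terms of $F$, put
\[
\hat p(t,y)=p(tz,y)=\sum_{a+b\le e}p_{ab}(z)\,t^ay^b,\qquad f(t)=\sum_{k\ge0}F_k(z)\,t^k .
\]
Then $\hat p(t,f(t))=0$ as a formal power series.

The substitution $z\mapsto tz$ is an automorphism of $\RR[z,y,t,t^{-1}]$, so $\hat p$ is irreducible in this ring. It is not divisible by $t$, since $p(0,\cdot)\neq0$. It is therefore irreducible in $\RR[z,y,t]$, and by Gauss's lemma in $\Bbbk[t,y]$. Its total degree in $(t,y)$ is $e$.

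Suppose $p'\in\Bbbk[t,y]$ has total degree at most $e$ and satisfies
\begin{equation}\label{eq:jet}
p'(t,f(t))\equiv0\pmod{t^{e^2+1}} .
\end{equation}
We claim that $p'$ is a $\Bbbk$-multiple of $\hat p$. Otherwise the two are coprime, and their resultant in $y$ is a nonzero polynomial in $t$ of degree at most $e^2$. It lies in the ideal generated by $p'$ and $\hat p$. Substituting $y=f(t)$ shows that it is divisible by $t^{e^2+1}$, a contradiction.

Now \eqref{eq:jet} is a homogeneous linear system for the coefficients of $p'$. Its entries are polynomials in $F_0,\dots,F_{e^2}$, and its solution space is the line spanned by $(p_{ab})$. One coordinate of this vector is a nonzero real constant. By Cramer's rule, every $p_{ab}$ is a rational function of $F_0,\dots,F_{e^2}$.

\emph{(3) Conclusion.} Parts (b) and (c) of Lemma~\ref{lem:calculus} give $\fr(p_{ab})\le C(R+1)$. Lemma~\ref{lem:poly} gives $\crk p_{ab}\le(R+2)^C$. Summing over $a$ bounds the cylinder rank of each coefficient of $p$.
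\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tables}(ii)]
Let $L$ be the integer bound on cylinder ranks that Proposition~\ref{prop:structure} gives for fusion rank at most $R$. Take $n>(D+1)Lm+2$, which holds if $n\ge(R+2)^C$ with $C$ large enough. Call a table \emph{cylindrical} if it has the form
\[
B(J)=\sum_{l=1}^L\prod_{i=1}^mB_{l,i}(J_{-i}).
\]
Such tables have a polynomial parameterization by $Lmn^{m-1}$ real numbers.

Let $\Sigma$ be the set of tables $A$ for which there exist $\tau>0$, a function $c:[n]^{m-1}\to\RR$ and cylindrical tables $B_0,\dots,B_D$ with the following property. For each $J$, the polynomial $\sum_bB_b(J)y^b$ is nonzero and vanishes at $y=c(J_{-m})+\tau A(J)$.

The set $\Sigma$ is semialgebraic and depends only on $m,D,L,n$. Each choice of the parameters allows finitely many tables $A$. By (S2),
\[
\dim\Sigma\le(D+1)Lmn^{m-1}+n^{m-1}+1<n^m ,
\]
so some nonzero polynomial $E$ vanishes on $\Sigma$.

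Let $F$ be a head as in the theorem, with $q^*$ from Proposition~\ref{prop:structure}. By \eqref{eq:crk}, the tables $B_b(J)=q_b(z_J)$ are cylindrical. For a dense set of grids, all the polynomials $q^*(z_J,\cdot)$ are nonzero. For these grids, the table $(F(z_J)-c(J_{-m}))/\tau$ lies in $\Sigma$. By continuity, $E$ vanishes on this table for every grid.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:loss}, (a) implies (b).

\emph{(1) From (c) to (a).} Let $\mu$ satisfy Assumption~\ref{ass:data}, and put $I=\int r\log r\,\mathrm d\muP$. Take refining sequences of finite partitions that generate the Borel sets of each $\XX_i$. Let $r_k$ be the $\muP$-conditional expectation of $r$ given the $k$-th product partition. Martingale convergence and Fatou's lemma give $\liminf_k\int r_k\log r_k\,\mathrm d\muP\ge I$. For $\eta\in(0,1)$, put $\Phi=\log((1-\eta)r_k+\eta)$. Then
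\[
\KL{\mu}{e^\Phi\muP}\le I-\int r_k\log r_k\,\mathrm d\muP-\log(1-\eta),
\]
which can be made arbitrarily small.

The function $\Phi$ is described by an $n$-table for some $n$. By (c) and Theorem~\ref{thm:tables}(i), some head in $\HH$ realizes this table. The measure $e^\Phi\muP$ is thus a model measure whose encoders take finitely many values in $V$. Each such encoder is the $\mu_i$-almost everywhere limit of uniformly bounded continuous maps into $V$. With the head and temperature fixed, the resulting scores are uniformly bounded and converge almost everywhere. The KL divergences converge by dominated convergence. This argument does not use the degree.

\emph{(2) From (b) to (c).} Suppose (b) holds and the fusion ranks are bounded. Fix $n$ and $E\ne0$ from Theorem~\ref{thm:tables}(ii). For a model, put
\begin{equation}\label{eq:cond}
p^\app(x)=\frac{\exp\Phi^\app(x)}{\int\exp\Phi^\app(x_{-m},x_m')\,\mu_m(\mathrm dx_m')} .
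\end{equation}
The denominator depends only on $x_{-m}$ and is finite almost everywhere. So $E$ vanishes on the table $(\log p^\app(x_J))_J$ for almost every grid $(x_{i,j})$ in $[-1,1]$.

The first $m-1$ coordinates of $\mu^\circ$ are independent, so $\Loss(\mu^\circ,\mu^\app)=\KL{\mu^\circ}{p^\app\muP}$. By (b) and Pinsker's inequality, some sequence of such densities converges to $r^\circ$ in $L^1(\muP)$. A subsequence converges almost everywhere. Hence
\begin{equation}\label{eq:logs}
E\Bigl(\bigl(\log(1+\tfrac12x_{1,j_1}\cdots x_{m,j_m})\bigr)_{J\in[n]^m}\Bigr)=0
\end{equation}
for almost every grid. By analyticity, \eqref{eq:logs} holds near the origin of $\mathbb C^{mn}$, and it persists under analytic continuation.

Fix $J$ and consider the following loop based at the origin. Keep $x_{i,j}=0$ whenever $j\ne j_i$. Move $x_{2,j_2},\dots,x_{m,j_m}$ from $0$ to $1$. Take $x_{1,j_1}$ from $0$ once around $-2$ and back to $0$. Finally return the other variables to $0$. Along this loop, the products with index $J'\ne J$ remain zero. Continuation therefore adds $2\pi\mathrm i$ to the $J$-th logarithm and leaves all others unchanged.

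Composing these loops and their inverses, and evaluating at the origin, we get $E(2\pi\mathrm ik)=0$ for all $k\in\mathbb Z^{[n]^m}$. Thus $E=0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:zeroone} and~\ref{thm:rotation}}\label{app:blind}

A \emph{pattern} of $\HH$ is a set of the form
\[
\Pi=\{J\in[n]^m:\ F(z_J)>c(J_{-m})\},
\]
where $F\in\HH$, the grid $z$ and the function $c$ are arbitrary. Let $\mathcal P_n$ be the set of all patterns of side $n$.

\begin{lemma}[Few Patterns Imply Blindness]\label{lem:patterns}
If $\log|\mathcal P_n|=o(n^m)$, then $\HH$ is blind.
\end{lemma}
\begin{proof}
Fix $\beta$, and write $h=h_\beta$ and $\mu=\mu^{\beta,N}$.

\emph{(1) Discrepancy.} Consider all measurable functions $u(x)=\phi(x_{-m},\Phi^\app(x))$, where $\Phi^\app$ is the score of any model, and $\phi$ takes values in $[0,1]$ and is nondecreasing in its last argument. Let $\eta_N$ be the supremum of $|\EE_\mu u-\EE_{\muP}u|$ over these functions. We show that $\eta_N\to0$.

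Draw a grid $x_{i,j}=(s_{i,j},t_{i,j})$ of independent uniform points. Each $x_J$ has law $\muP$, so
\[
\EE_\mu u-\EE_{\muP}u=\EE\Bigl[n^{-m}\sum_J\bigl(h(\theta_J)-1\bigr)u(x_J)\Bigr],
\qquad
\theta_J=\sum_it_{i,j_i}+N\prod_is_{i,j_i}\pmod 1 .
\]
For each $\lambda$, the set $\{J:u(x_J)>\lambda\}$ is a pattern, by monotonicity of $\phi$. Integrating over $\lambda\in[0,1]$ gives
\begin{equation}\label{eq:eta}
\eta_N\le\EE\max_{\Pi\in\mathcal P_n}\Bigl|n^{-m}\sum_{J\in\Pi}\bigl(h(\theta_J)-1\bigr)\Bigr| .
\end{equation}

Fix $n$, and let $k\in\mathbb Z^{[n]^m}$ be nonzero. The polynomial $Q_k(s)=\sum_Jk_J\prod_is_{i,j_i}$ is nonconstant, because its monomials are distinct. Its law is therefore absolutely continuous. By independence of $s$ and $t$ and the Riemann--Lebesgue lemma,
\[
\Bigl|\EE\exp\Bigl(2\pi\mathrm i\sum_Jk_J\theta_J\Bigr)\Bigr|\le\bigl|\EE\exp\bigl(2\pi\mathrm iNQ_k(s)\bigr)\bigr|\to0\quad\text{as }N\to\infty .
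\]
Thus the phases converge jointly in law to independent uniform variables on $\RR/\mathbb Z$. In the limit, the variables $h(\theta_J)-1$ are independent and centered, and they lie in an interval of length $\|h\|_\infty$. The maximum in \eqref{eq:eta} is a continuous function of the phases. Hoeffding's lemma and the usual bound on the expected maximum of sub-Gaussian variables give
\[
\limsup_{N\to\infty}\eta_N\le\|h\|_\infty\sqrt{\frac{\log(2|\mathcal P_n|)}{2n^m}} .
\]
Letting $n\to\infty$ proves that $\eta_N\to0$.

\emph{(2) Retrieval.} Let $u(x)$ be the probability that $x_m$ is selected against $K-1$ independent candidates, given $x$. This function has the form in step (1). By symmetry, $\EE_{\muP}u=1/K$. The accuracy $\EE_\mu u$ is therefore at most $1/K+\eta_N$.

\emph{(3) Loss.} With $p^\app$ as in \eqref{eq:cond}, we have $\Loss(\mu,\mu^\app)=I_\beta-\EE_\mu\log p^\app$. For $b>0$, let $\ell$ be $\log p^\app$ clipped to $[-b,b]$. Then
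\[
\log p^\app\le\ell+e^{-b}p^\app,\qquad \ell\le e^\ell-1\le p^\app+e^{-b}-1 .
\]
Since $\EE_{\muP}p^\app=1$, we get $\EE_{\muP}\ell\le e^{-b}$ and $\EE_\mu p^\app\le\|h\|_\infty$. Step (1) applies to $(\ell+b)/(2b)$. Hence every model satisfies
\[
\EE_\mu\log p^\app\le2b\,\eta_N+(1+\|h\|_\infty)e^{-b} .
\]
Let $N\to\infty$ and then $b\to\infty$. Constant encoders give the matching bounds for both loss and accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeroone}]
Suppose $\HH$ is not universal. By Theorem~\ref{thm:main}, its fusion ranks are bounded.

For a given pattern, raise the thresholds slightly so that $F(z_J)\ne c(J_{-m})$ for all $J$, without changing the pattern. The pattern is then stable under small perturbations of the grid. In particular, the reduction from spheres preserves the set of patterns.

By Proposition~\ref{prop:structure}, each head satisfies $q_1F+q_0=0$, where $q_1\ne0$ and both coefficients have cylinder rank at most some $L$ independent of the head. Perturb the grid so that all $q_1(z_J)$ are nonzero. Then
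\[
J\in\Pi\iff q_1(z_J)\bigl(q_0(z_J)+c(J_{-m})\,q_1(z_J)\bigr)<0 .
\]
Regard the thresholds and the values of the factors in \eqref{eq:crk} as $(2Lm+1)n^{m-1}$ real variables. The pattern is determined by the signs of $n^m$ fixed polynomials of degree at most $2m+1$ in these variables. By (S3), $\log|\mathcal P_n|=O(n^{m-1}\log n)$, and Lemma~\ref{lem:patterns} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
Here we keep the original latent spaces. Let $F\in\HH$ satisfy $q(z,F(z))=0$ with $\deg q\le D$.

\emph{(1) Reduction to Bounded Dimension.} Choose a tuple $z\in\ZZ^m$ with $q(z,\cdot)\ne0$, and a subspace of dimension $d'=\min(d,m)$ that contains its components. Let $\ZZ'$ be the intersection of this subspace with $\ZZ$, identified with $\RR^{d'}$ or its unit sphere. Every tuple in $\ZZ^m$ has the same Gram matrix as some tuple in $(\ZZ')^m$. The two tuples differ by an orthogonal map, so $F$ has the same value at both. Let $\omega$ be the coefficient vector of $q$ restricted to the subspace. Its length is bounded in terms of $m$ and $D$.

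\emph{(2) A Uniform Description.} For each of the finitely many possible spaces $\ZZ'$, fix a cylindrical decomposition in the variables $(\omega,z',y)$ that is adapted to $(\ZZ')^m$ and to the general polynomial $q_\omega(z',y)$ of degree at most $D$. For fixed $\omega$, it divides $(\ZZ')^m$ into connected cells. Over each cell, either $q_\omega(z',\cdot)$ vanishes identically, or its real roots form finitely many disjoint continuous sections. In the second case the continuous function $F$ equals one of these sections throughout the cell.

Cells of the second kind have dense union, since $(\ZZ')^m$ is a connected analytic manifold and $q_\omega$ does not vanish identically over it. The graph of $F$ over $(\ZZ')^m$ is therefore the closure of the union of the chosen sections.

There are finitely many ways to choose sections in the fixed decomposition. For each choice, the statement $F(z)>c$ is a first-order condition on $\omega$, $c$ and the Gram matrix $G$ of $z$. It says that some point $(z',y)$ of that closure has $y>c$ and that $z'$ has Gram matrix $G$. By quantifier elimination, this is a Boolean combination of sign conditions on a finite list of polynomials in $(\omega,G,c)$. The list and the number of possible Boolean combinations depend only on $m$ and $D$.

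\emph{(3) Counting.} A grid has at most $m^2n^2$ inner products, and there are $n^{m-1}$ thresholds. Since $m\ge3$, these and $\omega$ make up $O(n^{m-1})$ variables. A pattern is determined by one of boundedly many Boolean combinations and by the signs of $O(n^m)$ fixed polynomials of bounded degree in these variables. By (S3), $\log|\mathcal P_n|=O(n^{m-1}\log n)$. Lemma~\ref{lem:patterns} completes the proof.
\end{proof}

\end{document}
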